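# Undoing catastrophic forgetting in deep linear networks with unknown prior knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network that learns a new task tends to lose what it knew before. The usual remedies require the old data or access to the weights. Here we ask whether forgetting can be undone with neither, by a fixed sequence of further tasks that returns each network to whatever it once knew. For zero-balanced deep linear networks, we show that the answer depends sharply on depth. With two layers of weights, no curriculum can restore even two different priors. With three or more, one curriculum restores every prior in any given finite list exactly, however long the interfering training lasted. Such curricula can even approximate, in probability, an arbitrary measurable map from initial to final knowledge. We also identify a volume on function space that contracts at a rate given by the trace of the neural tangent kernel, which rules out uniform recovery on an open set at every depth. Finally, we draw consequences for continual learning, reversal learning and the revision of knowledge.

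## 1 Introduction

Two students who attend the same lessons may leave with different knowledge, because they arrived with different knowledge. In neural networks, such differences usually fade. Training on a new task overwrites earlier ones [1], and standard countermeasures replay old examples or protect selected weights [2]. Braun et al. [3] made this precise for two-layer linear networks. Under their assumptions, the network function, the representational similarity and the neural tangent kernel (NTK) converge to values that depend on the current task alone.

After any finite amount of training, however, networks with different priors remain distinct. The old knowledge survives as a small perturbation, and it is natural to ask whether ordinary training can bring it back. Consider a teacher who knows the interfering tasks and the range of possible priors. The teacher does not know which prior the network had, and never observes its weights or outputs. Can this teacher choose further tasks after which the network once more computes its original function?

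Here, we answer this question in the setting of [3], extended to arbitrary depth. Such blind recovery is impossible with two layers and possible with three or more. Adding a third linear layer leaves the representable functions unchanged, yet it allows a curriculum to act on prior knowledge in an almost arbitrary way.

### 1.1 Contributions

- We prove that, at depth three or more, one curriculum can take any finite collection of networks to independently chosen targets. At depth two, no pair of networks can be restored, even to arbitrary approximate accuracy (Section 3).
- We derive an exact law of volume contraction that holds for all tasks and depths (Section 4).
- We show that, at depth three or more, curricula are universal approximators of maps on prior knowledge (Section 5).
- We apply these results to continual learning, reversal learning and the revision of knowledge (Section 6).

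### 1.2 Related work

Exact learning dynamics are known for several classes of linear networks [3, 4, 5, 6], and balanced networks of any depth obey a closed equation for the network function [7]. The Riemannian volume associated with that equation was studied in [8]. The volume used below differs from it by a determinant factor.

Closest to our method is work on conservation laws. Marcotte et al. [9] count these laws using the Lie algebra generated by the gradient fields of a network. For two layers this algebra is finite-dimensional, and it is identified as an indefinite orthogonal algebra in [10]. Yi and You [11] compute its generic pointwise span at every depth. These results describe the directions in which data can move *one* network. Blind recovery requires moving *many* networks independently with the same data, so we determine the algebra to all orders at any finite set of points.

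In machine teaching, labels are chosen to guide a learner [12], or examples are chosen to bring a class of shallow learners to one common target [13]. Our teacher must bring different learners to different targets. Partial recovery of forgotten material has also been observed during cyclic training [14] and fine-tuning [15].

Simultaneous control of many points is known for generic or specially designed vector fields [16, 17]. Our fields are fixed by the architecture, and the density criterion of [16] fails because they preserve a volume. We borrow two ideas from elsewhere. The passage from first-order to higher-order terms is the classical prolongation argument of Cartan [18]. Shrinking cells to points before interpolating is a device from the approximation theory of neural differential equations [19]. Our two-layer result is in the spirit of the contraction properties of Riccati equations [20].

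## 2 Preliminaries and setting

A linear network of depth $L\ge2$ maps an input $x\in\mathbb R^{N_i}$ to $Wx\in\mathbb R^{N_o}$, where $W=W_L\cdots W_1$. It is trained by gradient flow, with unit time constant, on the loss $\frac12\langle\|Wx-y\|^2\rangle$. We make four assumptions throughout.

**Assumption 2.1** *Every task has whitened inputs, $\langle xx^T\rangle=I$.*

**Assumption 2.2** *The initial weights are zero-balanced, $W_lW_l^T=W_{l+1}^TW_{l+1}$ for all $l<L$.*

**Assumption 2.3** *The initial network function has full rank $k=\min(N_i,N_o)$.*

**Assumption 2.4** *Input and output are not both scalar, so $n=\max(N_i,N_o)\ge2$.*

The first three are the depth-$L$ versions of assumptions in [3], and the hidden widths may be any numbers of at least $k$. A task enters the dynamics only through its input-output correlation $\Sigma=\langle yx^T\rangle$. Any matrix $\Sigma$ can be produced by changing the labels of one fixed set of inputs.

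Transposing the network if necessary, we take $W\in\mathbb R^{n\times k}$. Balance is conserved during training, and the network function obeys [7]

$$\dot W=K_W(\Sigma-W),\qquad K_W(\Sigma)=\sum_{j=0}^{L-1}A^j\,\Sigma\,B^{L-1-j},\tag{1}$$

where

$$A=W_LW_L^T=(WW^T)^{1/L},\qquad B=W_1^TW_1=(W^TW)^{1/L}.$$

The positive definite operator $K_W$ is the NTK written in function space. Restoring $W$ therefore restores the NTK. It also restores the representational similarity of each hidden layer $l$, which is determined by $B^l$.

Let $\mathcal M$ be the set of full-rank $n\times k$ matrices, an open set of dimension $N=nk$ that we equip with the Frobenius norm. It is connected if $n>k$. If $n=k$, it has two components, distinguished by the sign of $\det W$.

A **curriculum** is a finite, non-empty sequence of tasks, each trained for a fixed positive time. We identify it with the map $\Phi:\mathcal M\to\mathcal M$ from the initial to the final network function. This map is analytic and injective, and it preserves each component (Appendix A).

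## 3 Exact recovery of prior knowledge

No curriculum can merge two networks or move a network between components. Our first result states that, from three layers on, these are the only constraints on a finite collection of networks.

**Theorem 3.1** *Let $L\ge3$. Let $P_1,\dots,P_m\in\mathcal M$ be distinct priors and $T_1,\dots,T_m\in\mathcal M$ distinct targets, with $P_i$ and $T_i$ in the same component. Then there is a curriculum $\Phi$ with*

$$\Phi(P_i)=T_i\qquad\text{for all } i.$$

*It can be chosen to have either one of the following properties.*

*(a) All its tasks satisfy $\|\Sigma\|\le R$, where $R$ depends only on $L$ and the targets.*

*(b) Each Jacobian $D\Phi(P_i)$ is a positive multiple of the identity.*

The proof is given in Appendices B and C.

To undo an interfering curriculum $\Phi_0$, we apply the theorem with priors $\Phi_0(P_i)$ and targets $P_i$. The resulting curriculum restores every $P_i$ exactly, so the teacher need not know $i$. By (a), the size of the labels can be bounded independently of how long the interference lasted.

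With two layers, recovery fails for every pair of priors.

**Theorem 3.2** *Let $L=2$, let $P\ne P'$ be in $\mathcal M$, and let $\Phi_0$ be any curriculum. There is $\varepsilon_0>0$ such that every curriculum $\Phi$ satisfies*

$$\max\big\{\|\Phi\Phi_0(P)-P\|,\ \|\Phi\Phi_0(P')-P'\|\big\}\ge\varepsilon_0 .$$

Appendix D contains the proof. The same conclusion holds for a shallow network, where the distance between two learners decays as $e^{-t}$ whatever the tasks.

To see where depth enters, consider the label-driven part of Equation (1),

$$V_\Sigma(W)=K_W(\Sigma).$$

Rapid alternation between tasks moves the network along Lie brackets of these vector fields. When $k=1$, the bracket of two orthonormal tasks rotates $W$ at angular speed $(L-1)\|W\|^{2-4/L}$. At $L=2$ all networks turn together, whereas at $L\ge3$ their speeds depend on their states. Appendix B shows that, for all $n$ and $k$, iterated brackets produce every local motion compatible with a single conserved volume.

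## 4 Volume contraction and the limits of recovery

The conserved volume has an explicit form. Define the measure $\mu$ on $\mathcal M$ by

$$d\mu=\rho(W)\,dW,\qquad \rho(W)=\big(\det K_W\cdot\det B^{L-1}\big)^{-1/2}.\tag{2}$$

**Theorem 4.1** *Let $L\ge2$. For every curriculum $\Phi$ of duration $T$, and the trajectory $W(t)$ starting at $P$,*

$$\frac{\rho(\Phi(P))}{\rho(P)}\det D\Phi(P)=\exp\Big(-\int_0^T\operatorname{tr}K_{W(t)}\,dt\Big)<1.\tag{3}$$

*Consequently, for every closed ball $\mathcal B\subset\mathcal M$ of positive radius and every curriculum $\Phi_0$,*

$$\inf_\Phi\ \sup_{P\in\mathcal B}\|\Phi\Phi_0(P)-P\|>0 .$$

We prove Theorem 4.1 in Appendix A.

The labels do not appear in the rate of contraction. They can stretch a set of networks in one direction only by compressing it in others. Thus no curriculum returns every point of a set of positive volume to its starting place.

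## 5 Curricula as universal approximators

Theorem 4.1 concerns the worst prior in a set. If the teacher may fail on an arbitrarily small fraction of priors, the obstruction disappears.

**Theorem 5.1** *Let $L\ge3$, let $\mathcal M_0$ be a component of $\mathcal M$, and let $\nu$ be any Borel probability measure on $\mathcal M_0$. For every measurable $f:\mathcal M_0\to\mathcal M_0$ and every $\varepsilon>0$, there is a curriculum $\Phi$ with*

$$\nu\{P:\|\Phi(P)-f(P)\|>\varepsilon\}<\varepsilon .$$

The proof can be found in Appendix E. The curriculum gathers most priors near one point, sorts them into finitely many tight clusters, and delivers each cluster to its target by Theorem 3.1. The clusters have very little volume, so Equation (3) is respected.

## 6 Applications

We now return to the learning paradigms studied in [3].

**Continual learning** Suppose that the prior is drawn from a known distribution $\nu$ on $\mathcal M_0$ and then overwritten by $\Phi_0$. Apply Theorem 5.1 to the distribution of $\Phi_0(P)$, with $f=\Phi_0^{-1}$ on the image of $\Phi_0$. At depth three or more, this gives one curriculum that recovers the prior to accuracy $\varepsilon$ with probability at least $1-\varepsilon$. For a finite family, such as all full-rank tables of $\pm1$ features of a given size, Theorem 3.1 makes recovery exact and certain.

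**Stable memory** Choose $T_i=P_i$ in Theorem 3.1(b). Then $D\Phi(P_i)=\lambda_iI$, and Equation (3) forces $\lambda_i<1$. When the curriculum is repeated, every $P_i$ is an attracting fixed point. The network keeps its own prior at the end of every cycle and corrects small perturbations of it, although the data never indicate which prior that is. By Theorem 3.2, a curriculum for two layers has at most one fixed point in $\mathcal M$.

**Reversal learning** A two-layer network trained directly on the negative of its function stalls at a saddle point [3]. If $n>k$, or if $n$ is even, then $f(P)=-P$ preserves components. For $L\ge3$, Theorem 5.1 therefore gives a curriculum that, with high probability and to any accuracy, reverses whatever the network knows.

**Revising knowledge** For square matrices of positive determinant, take $f(P)=P^{-1}$. One sequence of tasks then turns a network that maps items to features into one that approximately maps features back to items, with high probability. The labels depend on $\nu$ but not on $P$, so the inversion is carried out by the learning dynamics.

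## 7 Discussion

We have shown that forgetting in balanced linear networks can be undone blindly if and only if there are at least three layers. The irreversibility of the solvable two-layer model therefore does not carry over to deeper networks. What holds at all depths is the contraction of volume.

Our results rely on Assumptions 2.1–2.4 and on noiseless gradient flow. They assert the existence of curricula and give no bound on their length. Since recovery amplifies small differences, the precision it requires grows with the amount of forgetting. The shortest recovering curriculum, and the corresponding questions for unbalanced and nonlinear networks, remain open.

## A Appendix: Volume contraction

### A.1 Basic identities

Put $\omega=1-2/L$. The field $V_\Sigma$ is positively homogeneous of degree $1+\omega$. It is analytic on $\mathcal M$, since $A=WB^{1-L}W^T$. It is induced by the balance-preserving weight dynamics $\dot W_l=(W_L\cdots W_{l+1})^T\Sigma(W_{l-1}\cdots W_1)^T$. Hence, along $V_\Sigma$,

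$$\dot A=\Sigma W^T+W\Sigma^T,\qquad \dot B=\Sigma^TW+W^T\Sigma .\tag{4}$$

We also have $AW=WB$.

During training on one task, $\|W-\Sigma\|$ does not increase, and

$$\tfrac{d}{dt}\log\det B=2\operatorname{tr}\big(B^{-1}W^T(\Sigma-W)\big).$$

The right side is bounded, because the singular values of $B^{-1}W^T$ are those of $W$ raised to the power $\omega\ge0$. Thus solutions remain in $\mathcal M$ for all $t\ge0$, and curricula are injective analytic maps that preserve components.

For orthogonal $O_1,O_2$, the map $W\mapsto O_1WO_2^T$ preserves $\mu$ and sends $V_\Sigma$ to $V_{O_1\Sigma O_2^T}$. We may therefore compute at a diagonal $W$, with non-zero entries $\sigma_1,\dots,\sigma_k$ of either sign. Put $a_i=|\sigma_i|^{2/L}$, with $a_j=\sigma_j=0$ for $j>k$. We write $E_{ij}$ for the matrix units, taken to be zero if an index is out of range.

Let $h_d$ be the complete homogeneous symmetric polynomial of degree $d$, with $h_{-1}=0$. For lists of variables $u,v$, and at a diagonal $W$,

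$$\sum_{\alpha+\beta=d}h_\alpha(u)h_\beta(v)=h_d(u,v),\qquad d(A^\beta)_{ij}=h_{\beta-1}(a_i,a_j)\,dA_{ij},\tag{5}$$

and likewise for $B$. We abbreviate

$$\kappa_{ij}=h_{L-1}(a_i,a_j),\qquad \gamma_{ij}=h_{L-2}(a_i,a_i,a_j),$$

so that $K_W(E_{ij})=\kappa_{ij}E_{ij}$.

### A.2 The labels preserve volume

**Lemma A.1** *For every $\Sigma$, $\operatorname{div}(\rho V_\Sigma)=0$.*

*Proof.* Let $W$ be diagonal. For $i\neq j$, changing the signs of row $i$ and, if $i\le k$, of column $i$ fixes $W$ and negates $E_{ij}$. The claim for $\Sigma=E_{ij}$ follows. By linearity and symmetry, it remains to treat $V=V_{E_{11}}$.

By (5), the non-zero entries of its differential are

$$dV_{j1}=\gamma_{1j}\,dA_{j1},\qquad dV_{1j}=\gamma_{1j}\,dB_{1j}\quad(j\ne1),\qquad dV_{11}=\gamma_{11}(dA_{11}+dB_{11}).$$

Differentiating $A^L=WW^T$ and $B^L=W^TW$ gives

$$\kappa_{1j}\,dA_{j1}=\sigma_1dW_{j1}+\sigma_jdW_{1j},\qquad \kappa_{1j}\,dB_{1j}=\sigma_1dW_{1j}+\sigma_jdW_{j1}.$$

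Therefore

$$\operatorname{div}V=\sigma_1\Big(\sum_{j=2}^n\frac{\gamma_{1j}}{\kappa_{1j}}+\sum_{j=2}^k\frac{\gamma_{1j}}{\kappa_{1j}}+4\frac{\gamma_{11}}{\kappa_{11}}\Big).$$

Along $V$, the matrix $W$ stays diagonal and only $a_1$ changes, at rate $2\sigma_1$. We have $\det K_W=\prod_{i\le n,j\le k}\kappa_{ij}$, and

$$\partial_{a_1}\kappa_{1j}=\gamma_{1j}\ \ (j\ne1),\qquad \partial_{a_1}\log\kappa_{11}=\partial_{a_1}\log\det B^{L-1}=2\gamma_{11}/\kappa_{11}.$$

By (2), the derivative of $\log\rho$ along $V$ equals $-\operatorname{div}V$. □

### A.3 Proof of Theorem 4.1

The training field is $\sum_{ij}(\Sigma-W)_{ij}V_{E_{ij}}$. By Lemma A.1 and the product rule, its divergence with respect to $\mu$ is $-\sum_{ij}(V_{E_{ij}})_{ij}=-\operatorname{tr}K_W$. Liouville's formula gives (3).

Let $\mathcal B$ have radius $r$, and suppose that $G=\Phi\Phi_0$ moves each of its points by at most $\varepsilon<r$. Let $\mathcal B_\varepsilon$ be the concentric ball of radius $r-\varepsilon$. For $Y\in\mathcal B_\varepsilon$, the map $P\mapsto Y+P-G(P)$ sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives $Y\in G(\mathcal B)$. Hence

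$$\mu(\mathcal B_\varepsilon)\le\mu(G(\mathcal B))\le\mu(\Phi_0(\mathcal B))<\mu(\mathcal B).$$

This bounds $\varepsilon$ away from zero independently of $\Phi$. □

## B Appendix: The Lie algebra of tasks

Let $L\ge3$, so that $\omega>0$. Let $\mathfrak g$ be the Lie algebra generated by the fields $V_\Sigma$, with $[X,Y]=DY\cdot X-DX\cdot Y$. All its elements preserve $\mu$.

Near any $P\in\mathcal M$ there are analytic *volume coordinates* $x=W-P+O(\|W-P\|^2)$ in which $\mu$ has constant density. To obtain them, replace one entry of $W-P$ by the integral of $\rho/\rho(P)$ with respect to that entry.

Let $\mathcal S_s$ be the space of divergence-free homogeneous polynomial vector fields of degree $s$ on $\mathbb R^N$. Thus $\mathcal S_1=\mathfrak{sl}(N,\mathbb R)$. Each $\mathcal S_s$ is an irreducible $\mathfrak{sl}(N,\mathbb R)$-module, by Pieri's rule [21].

For a finite set $\mathcal Y\subset\mathcal M$, let $\mathfrak g(\mathcal Y,r)$ consist of the fields in $\mathfrak g$ whose derivatives of order less than $r$ vanish on $\mathcal Y$. Note that

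$$[\mathfrak g,\mathfrak g(\mathcal Y,r+1)]\subset\mathfrak g(\mathcal Y,r).\tag{6}$$

**Proposition B.1** *Let $P\in\mathcal M\setminus\mathcal Y$, $r\ge1$, $s\ge0$ and $S\in\mathcal S_s$. Some $X\in\mathfrak g(\mathcal Y,r)$ satisfies $X=S+O(|x|^{s+1})$ in volume coordinates at $P$.*

The rest of this appendix proves the proposition.

### B.1 Brackets of two tasks

We differentiate $V_\Theta$ along $V_\Sigma$, using (4) and $AW=WB$. The result is the sum over $\alpha+\beta+\chi=L-2$ of

$$A^\alpha\Sigma B^\beta W^T\Theta B^\chi+A^\alpha\Theta B^\beta W^T\Sigma B^\chi+A^\alpha\Theta B^\beta\Sigma^TA^\chi W+WB^\alpha\Sigma^TA^\beta\Theta B^\chi .$$

The sum of the first two terms is symmetric in $\Sigma$ and $\Theta$. Hence

$$[V_\Sigma,V_\Theta]=\sum A^\alpha(\Theta B^\beta\Sigma^T-\Sigma B^\beta\Theta^T)A^\chi W+\sum WB^\alpha(\Sigma^TA^\beta\Theta-\Theta^TA^\beta\Sigma)B^\chi.\tag{7}$$

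Let $\mathfrak b$ be the span of these brackets. By (7), their values at $W$ lie in

$$\mathfrak o_W=\{\Omega W+W\Omega':\ \Omega,\Omega'\text{ antisymmetric}\},$$

so their flows preserve singular values.

Take $\Sigma=uz^T$ and $\Theta=vz^T$, or $\Sigma=zu^T$ and $\Theta=zv^T$, and form linear combinations. This shows that, for antisymmetric $\Omega$ and symmetric $C$ of the appropriate sizes, $\mathfrak b$ contains

$$Z^{\rm l}(\Omega,C)=\sum\operatorname{tr}(CB^\beta)\,A^\alpha\Omega A^\chi W,\qquad Z^{\rm r}(\Omega,C)=\sum\operatorname{tr}(CA^\beta)\,WB^\alpha\Omega B^\chi .\tag{8}$$

Write $\Omega_{ji}=E_{ji}-E_{ij}$ for the square antisymmetric units. At a diagonal $W$, with $\Omega=\Omega_{ji}$ and $C=E_{11}$, these fields take the values $\Omega_{ji}W$ and $W\Omega_{ji}$, multiplied by $h_{L-2}(a_1,a_i,a_j)>0$. Thus the values of $\mathfrak b$ at $W$ fill $\mathfrak o_W$. Both matrices are multiplied by $\kappa_{ij}$ under $K_W$, so $K_W\mathfrak o_W=\mathfrak o_W$.

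For $Z\in\mathfrak b$, put $c_W(Z)=K_W^{-1}Z(W)$. This is positively homogeneous of degree $\omega$ in $W$. For $Z_j=Z^{\rm l}(\Omega_{j1},E_{11})$ and diagonal $W$,

$$c_W(Z_j)=\frac{\gamma_{1j}}{\kappa_{1j}}(\sigma_1E_{j1}-\sigma_jE_{1j}),\qquad 2\le j\le n.\tag{9}$$

Finally, for each $P\in\mathcal M$, the field

$$X_{Z,P}=Z-V_{c_P(Z)},\qquad X_{Z,P}(W)=K_W\big(c_W(Z)-c_P(Z)\big),\tag{10}$$

belongs to $\mathfrak g$ and vanishes at $P$.

### B.2 Separating two networks

**Lemma B.2** *If $P\ne P'$, some $X\in\mathfrak g$ vanishes at $P'$ but not at $P$.*

*Proof.* Suppose not. By (10), $c_P=c_{P'}$. The images of these maps are $\mathfrak o_P$ and $\mathfrak o_{P'}$, which therefore agree. Since $P'\perp\mathfrak o_{P'}$, we obtain $P'\perp\mathfrak o_P$. This means that $P'P^T$ and $P^TP'$ are symmetric.

Take $P$ diagonal with positive upper block $S$. Then the last $n-k$ rows of $P'$ vanish, and its upper block $S'$ satisfies $S'S=SS'^T$ and $SS'=S'^TS$. It follows that $S^2S'=S'S^2$. Hence $S'$ commutes with $S$ and is symmetric, so we may take both $P$ and $P'$ diagonal.

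By (9), they have the same ratios $\sigma_j/\sigma_1$. Thus $P'=\lambda P$ for some $\lambda\neq0$. Equation (9) with $j=2$ now gives $\operatorname{sign}(\lambda)|\lambda|^\omega=1$. Since $\omega>0$, we get $\lambda=1$, a contradiction. □

### B.3 Linear terms at one point

At a given point $P$, define

$$\mathcal G_s=\{S\in\mathcal S_s:\ X=S+O(|x|^{s+1})\text{ for some }X\in\mathfrak g\}.$$

Since $K_P$ is invertible, $\mathcal G_0=\mathcal S_0$. Also $[\mathcal G_s,\mathcal G_t]\subset\mathcal G_{s+t-1}$. In particular, $\mathcal G_1=\{DX(P):X\in\mathfrak g,\ X(P)=0\}$ is a Lie algebra of traceless linear maps. We write $v\otimes\zeta$ for the map $w\mapsto\zeta(w)v$. We will use that, for non-zero spaces $U$ and $U'$, the blocks $\operatorname{Hom}(U,U')$ and $\operatorname{Hom}(U',U)$ generate $\mathfrak{sl}(U\oplus U')$.

**The case $k\ge2$.** Choose $P$ diagonal with $\sigma_1>\dots>\sigma_k>0$. We show that $\mathcal G_1=\mathcal S_1$.

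Split $\mathbb R^{n\times k}=\mathfrak d\oplus\mathfrak o$ into diagonal and off-diagonal matrices. Since the $\sigma_i$ are distinct, $\mathfrak o=\mathfrak l\oplus\mathfrak r$, where $\mathfrak l=\{\Omega P\}$ and $\mathfrak r=\{P\Omega'\}$ are both non-zero. Along $\Omega P+P\Omega'$ we have $dA=\Omega A-A\Omega$ and $dB=B\Omega'-\Omega'B$. Hence:

- the functionals $dB_{pq}$ with $p<q\le k$ vanish on $\mathfrak d\oplus\mathfrak l$ and form a basis of $\mathfrak r^*$;
- the functionals $dA_{pq}$ with $p\le k$ and $p<q\le n$ vanish on $\mathfrak d\oplus\mathfrak r$ and form a basis of $\mathfrak l^*$.

With $C=E_{pq}+E_{qp}$ and $\Omega=\Omega_{ji}$, the fields (8) vanish at $P$. By (5), their linear terms are

$$2h_{L-3}(a_i,a_j,a_p,a_q)\,(\Omega_{ji}P)\otimes dB_{pq}\quad\text{and}\quad 2h_{L-3}(a_i,a_j,a_p,a_q)\,(P\Omega_{ji})\otimes dA_{pq}.$$

The coefficients are positive because $L\ge3$. Thus $\mathcal G_1$ contains $\operatorname{Hom}(\mathfrak r,\mathfrak l)$ and $\operatorname{Hom}(\mathfrak l,\mathfrak r)$, and therefore $\mathfrak{sl}(\mathfrak o)$.

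Next consider $DX_{Z,P}(P)$ for $Z\in\mathfrak b$. At a diagonal $W$, the matrix $X_{Z,P}(W)$ is off-diagonal. So the block $\mathfrak d\to\mathfrak d$ is zero, and the block $\mathfrak o\to\mathfrak o$ is traceless. Subtracting the latter leaves

$$F_Z+H_Z\in\mathcal G_1,\qquad F_Z:\mathfrak d\to\mathfrak o,\quad H_Z:\mathfrak o\to\mathfrak d.$$

Fix $i<j\le k$ and a sign. Put $\Sigma=E_{ii}\pm E_{jj}$, $\Theta=E_{ji}\mp E_{ij}$ and $Z=[V_\Sigma,V_\Theta]$. At a diagonal $W$, Equation (7) gives

$$Z(W)=(\gamma_{ij}+\gamma_{ji})(\sigma_i\pm\sigma_j)\,\Theta.$$

Hence $F_Z(\mathfrak d)\subset\mathbb R\Theta$, and $c_P(Z)=\varphi\Theta$ for a scalar $\varphi\ne0$.

To find $H_Z\Theta$, regard the singular values $\sigma_l$ as smooth functions near $P$. At $P$, the differential $d\sigma_l$ reads off the $l$-th diagonal entry. Near $P$, the derivative of $\sigma_l$ along $Z$ is zero, and its derivative along $V_\Theta$ is $\kappa_{ll}\,d\sigma_l(\Theta)$. Differentiating in the direction $\Theta$, and using $X_{Z,P}(P)=0$ and $d\sigma_l(\Theta)|_P=0$, we obtain

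$$(H_Z\Theta)_{ll}=-\varphi\,\kappa_{ll}\,\tfrac{d^2}{dt^2}\sigma_l(P+t\Theta)\big|_{t=0}.$$

Along $P+t\Theta$, the combination $\sigma_i\pm\sigma_j$ becomes $\sqrt{(\sigma_i\pm\sigma_j)^2+4t^2}$. The combination $\sigma_i\mp\sigma_j$ and all other singular values are constant. So $H_Z\Theta$ is a non-zero multiple of $\kappa_{ii}E_{ii}\pm\kappa_{jj}E_{jj}$. As $i$, $j$ and the sign vary, these matrices span $\mathfrak d$.

Choose $0\ne\zeta\in\mathfrak o^*$ with $\zeta(\Theta)=0$. Then $\Theta\otimes\zeta\in\mathfrak{sl}(\mathfrak o)$, and its commutator with $F_Z+H_Z$ is $\pm(H_Z\Theta)\otimes\zeta$. Since $\mathfrak{sl}(\mathfrak o)$ acts irreducibly on $\mathfrak o^*$, we conclude that $\operatorname{Hom}(\mathfrak o,\mathfrak d)\subset\mathcal G_1$. Consequently $F_Z\in\mathcal G_1$ for every $Z\in\mathfrak b$.

The maps $F_Z$ have trivial common kernel. Indeed, by (9) and (10), a vector in that kernel preserves all ratios $\sigma_j/\sigma_1$ to first order, so it is a multiple of $P$. But homogeneity gives $F_{Z_2}P=\omega Z_2(P)\ne0$. Now $\mathfrak{sl}(\mathfrak o)$ acts on the $F_Z$ by left multiplication, and it generates $\operatorname{End}(\mathfrak o)$ as an associative algebra. Thus $\operatorname{Hom}(\mathfrak d,\mathfrak o)\subset\mathcal G_1$, and so $\mathcal G_1=\mathcal S_1$.

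**The case $k=1$.** Choose $P=e_1$. Here

$$V_\theta=\|W\|^{1+\omega}\Big(\theta+(L-1)\frac{WW^T\theta}{\|W\|^2}\Big),$$

and by (8), $\mathfrak b$ contains $Z_\Omega=\|W\|^{2\omega}\Omega W$. If $\Omega e_1=0$, the field $Z_\Omega$ vanishes at $P$ and has linear term $\Omega$. If $\theta\perp e_1$ and $\Omega=\theta e_1^T-e_1\theta^T$, then $Z_\Omega-V_\theta$ vanishes at $P$ and has linear term $\omega\,\theta e_1^T-L\,e_1\theta^T$. These matrices span the orthogonal algebra $\mathfrak{so}(q)$ of the positive definite form

$$q=\omega x_1^2+L(x_2^2+\dots+x_n^2).$$

The complement of $\mathfrak{so}(q)$ in $\mathcal S_1$ consists of the traceless $q$-symmetric maps and is irreducible. Hence $\mathcal G_1$ is either $\mathfrak{so}(q)$ or $\mathcal S_1$.

### B.4 Terms of all orders

We keep the point $P$ of Section B.3 and restrict all fields to its component. In both cases, $\mathcal G_1$ contains a matrix that is not nilpotent.

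First, $\mathfrak g$ is infinite-dimensional. A bracket of $r$ generators is homogeneous of degree $1+r\omega$, and these degrees are distinct. If $\mathfrak g$ were finite-dimensional, all sufficiently long brackets would vanish. For $X\in\mathfrak g$ with $X(P)=0$, and large $r$, we would then have

$$0=(\operatorname{ad}_X^rV_\Sigma)(P)=(-DX(P))^rV_\Sigma(P)\qquad\text{for all }\Sigma.$$

Every element of $\mathcal G_1$ would be nilpotent, which is false.

Second, no $\mathcal G_s$ is zero. If $\mathcal G_s=0$, then all partial derivatives of elements of $\mathcal G_{s+1}$ vanish, so $\mathcal G_t=0$ for all $t\ge s$. The first non-zero Taylor term of a field in $\mathfrak g$ is divergence-free and so lies in some $\mathcal G_t$. By analyticity, each field would be determined by its terms of degree below $s$, contradicting infinite dimension.

Third, $\mathcal G_1=\mathcal S_1$ also when $k=1$. Otherwise, for $S\in\mathcal G_2$, the trilinear form $q(D^2S(u,v),w)$ would be symmetric in $u,v$ and antisymmetric in $v,w$. Such a form is zero, so $\mathcal G_2=0$, a contradiction.

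Each $\mathcal G_s$ is now a non-zero submodule of the irreducible module $\mathcal S_s$. Hence $\mathcal G_s=\mathcal S_s$ at $P$.

To pass to other points, let $J_W$ be the space of Taylor polynomials of degree $s$, at $W$, of fields in $\mathfrak g$. Its dimension is $\sum_{t\le s}\dim\mathcal G_t$. Let $\phi_t$ be the local flow of some $V_\Sigma$, and let $X\in\mathfrak g$. The Taylor polynomial at $W$ of the pull-back $\phi_t^*X$ is analytic in $t$. Its derivatives at $t=0$ are the Taylor polynomials of $\operatorname{ad}_{V_\Sigma}^jX$, so it stays in $J_W$. Thus $\dim J_{\phi_t(W)}\le\dim J_W$, and reversing time gives equality.

The fields $V_\Sigma$ span each tangent space, so $\dim J_W$ is constant on components. It is also invariant under the orthogonal symmetries, which exchange the components. Therefore $\mathcal G_s=\mathcal S_s$ everywhere. This proves Proposition B.1 for $\mathcal Y=\emptyset$.

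### B.5 Several networks

Fix $P'\ne P$, and let $U_r=\{Y(P):Y\in\mathfrak g(\{P'\},r)\}$. We claim that $U_r=\mathbb R^N$ for all $r$.

By Lemma B.2, choose $X\in\mathfrak g$ with $X(P')=0$ and $v=X(P)\ne0$. The space $\mathfrak g(\{P'\},r)$ has finite codimension and is invariant under $\operatorname{ad}_X$. If $U_r=0$, the linear map

$$Y\mapsto\big((\operatorname{ad}_X^iY)(P)\big)_{i\ge0}\tag{11}$$

vanishes on this space, so it has finite rank on $\mathfrak g$.

Since $N\ge2$, we can choose a functional $\zeta$ and a vector $w\ne0$ with $\zeta(v)=1$ and $\zeta(w)=0$. The field $\zeta(x)^jw$ is divergence-free, so it is the leading term of some $Y_j\in\mathfrak g$. Then $(\operatorname{ad}_X^iY_j)(P)$ is zero for $i<j$ and equals $j!\,w$ for $i=j$. Hence (11) has infinite rank, and so $U_r\ne0$.

The spaces $U_r$ decrease, so they stabilise at a non-zero space. By (6), this space is invariant under $\mathcal G_1=\mathfrak{sl}(N,\mathbb R)$. This proves the claim.

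We finish by induction on the size of $\mathcal Y$. Suppose that the proposition holds for $\mathcal Y$, and let $v\in\mathbb R^N$ and $S'\in\mathcal S_{s+1}$. Choose $Y_1\in\mathfrak g(\{P'\},r+1)$ with $Y_1(P)=v$, and $Y_2\in\mathfrak g(\mathcal Y,r+1)$ with $Y_2=S'+O(|x|^{s+2})$. By (6),

$$[Y_1,Y_2]\in\mathfrak g(\mathcal Y\cup\{P'\},r),\qquad [Y_1,Y_2]=\partial_vS'+O(|x|^{s+1}).$$

The fields $\partial_vS'$ span a non-zero submodule of $\mathcal S_s$, and hence all of it. This proves Proposition B.1. □

## C Appendix: Exact recovery of prior knowledge

### C.1 Controllability

We use two standard results [22]. Suppose that the Lie algebra generated by a family of smooth vector fields spans every tangent space of a connected manifold. Krener's theorem states that the set reachable from any point, by following finitely many of the fields forwards in time, has non-empty interior. The Chow–Rashevskii theorem states that this set is the whole manifold if the family is closed under negation.

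Let $\mathcal N$ be the set of $m$-tuples of distinct networks whose $i$-th entry lies in the component of $P_i$. It is connected because $N\ge2$. To track Jacobians up to positive factors, put

$$\mathcal N'=\mathcal N\times\big(GL^+(N)/\mathbb R_{>0}\big)^m,$$

which is also connected. A field $X$ on $\mathcal M$ induces a field on $\mathcal N'$ by $\dot W_i=X(W_i)$ and $\dot J_i=DX(W_i)J_i$, and this construction preserves brackets. By Proposition B.1, with $r=2$ and $s=0,1$, the fields induced by $\mathfrak g$ span every tangent space of $\mathcal N'$ and of $\mathcal N$.

The training fields are $V_\Sigma+X_0$, where $X_0(W)=-K_W(W)$. They generate a Lie algebra containing $\mathfrak g$, even when $\Sigma$ is restricted to a ball.

Let $z,z'\in\mathcal N'$. Krener's theorem, applied to the reversed training fields, gives a non-empty open set $\mathcal U$ from which curricula reach $z'$. The Chow–Rashevskii theorem gives a path from $z$ into $\mathcal U$ that follows finitely many fields $V_{\Sigma_j}$ for times $t_j$. Training on $\Sigma_j/\eta$ for time $\eta t_j$ is the same as following $V_{\Sigma_j}+\eta X_0$ for time $t_j$. For small $\eta>0$, this curriculum also ends in $\mathcal U$.

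Thus some curriculum takes $z$ exactly to $z'$. Taking identity Jacobians at both ends proves the main statement of Theorem 3.1 together with (b).

### C.2 Bounded labels

We need two observations. First, if $\Phi$ is a curriculum and $c>0$, then

$$W\mapsto c\,\Phi(W/c)\tag{12}$$

is also a curriculum. By (1), it is obtained by multiplying all tasks by $c$ and all durations by $c^{-1-\omega}$.

Second, let $\Pi(W)=W(W^TW)^{-1/2}$ be the polar factor. Training on $\Sigma=0$ fixes the singular vectors and increases each $\sigma_i^{-1-\omega}$ at the constant rate $2L-2$. Hence, uniformly on compact sets,

$$W(t)/c(t)\to\Pi(W(0)),\qquad c(t)=\big((2L-2)t\big)^{-1/(1+\omega)}.\tag{13}$$

Write $\mathbf T=(T_1,\dots,T_m)$. Let $R>0$ bound the tasks of a curriculum from $\mathbf T/2$ to $\mathbf T$. By (12), tasks bounded by $R$ lead from $2^{-j}\mathbf T$ to $\mathbf T$ for every $j\ge1$.

Tuples with distinct polar factors are dense in $\mathcal N$. By Krener's theorem, tasks bounded by $R$ lead from the priors to such a tuple. Let $\mathbf O\in\mathcal N$ be its tuple of polar factors.

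There is a non-empty open set from which $\mathbf T$ is reachable with tasks bounded by $R$. By Section C.1 and continuity, one curriculum maps a neighbourhood of $\mathbf O$ into that set. So $\mathbf T$ is reachable from this whole neighbourhood with tasks bounded by some $R'$.

Now train on $\Sigma=0$ until $c(t)=2^{-j}$. For large $j$, Equations (12) and (13) show that we can continue to $2^{-j}\mathbf T$ with tasks bounded by $2^{-j}R'\le R$. From there we reach $\mathbf T$. This proves (a). □

## D Appendix: Two-layer networks

We prove Theorem 3.2. For $L=2$, write $W=OB$ with $O=\Pi(W)$, and define

$$M=\begin{bmatrix}B&W^T\\W&A\end{bmatrix}=\begin{bmatrix}I\\O\end{bmatrix}B\begin{bmatrix}I\\O\end{bmatrix}^T,\qquad F=\begin{bmatrix}0&\Sigma^T\\\Sigma&0\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

The matrix $M$ is the $QQ^T$ of [3, 4] and obeys $\dot M=FM+MF-M^2$. We mark the second network by primes and put $Y=JM'J$. Since $JF=-FJ$, we have $\dot Y=-FY-YF-Y^2$. Consider

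$$\Delta_1=\operatorname{tr}(MY)=\big\|B^{1/2}(I-O^TO')B'^{1/2}\big\|^2 .$$

It vanishes exactly when $O=O'$. The task cancels from its derivative,

$$\dot\Delta_1=-\operatorname{tr}(M^2Y)-\operatorname{tr}(MY^2).$$

Since $M$ and $Y$ are positive semidefinite, $\Delta_1$ never increases, and it strictly decreases while it is positive.

If $\Delta_1=0$ initially, then $O=O'$ throughout training, and $B\ne B'$ by injectivity. By (4), both $B$ and $B'$ solve $\dot B=HB+BH^T-2B^2$ with the same matrix $H=\Sigma^TO$. For

$$\Delta_2=\operatorname{tr}(BB'^{-1})+\operatorname{tr}(B'B^{-1}),$$

the terms containing $H$ cancel, and

$$\dot\Delta_2=-2\operatorname{tr}\big((B-B')^2(B^{-1}+B'^{-1})\big)<0 .$$

In either case, a continuous function on $\mathcal M\times\mathcal M$ strictly decreases during $\Phi_0$ and cannot increase afterwards. The pair therefore stays outside a fixed neighbourhood of $(P,P')$. □

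## E Appendix: Curricula as universal approximators

We prove Theorem 5.1.

### E.1 Available flows

The flow of any $X\in\mathfrak g$, for any time, is a uniform limit of curricula on every compact set on which it is defined. For $X=V_\Sigma$, this is the rescaling argument of Section C.1. The property is preserved under composition. It passes to sums and brackets by the Trotter and commutator product formulas, which express their flows as locally uniform limits of compositions of the original flows [23]. We may therefore use finitely many such flows and replace them by curricula at the end.

### E.2 Gathering the priors

Let $\mathcal O=\Pi(\mathcal M_0)$. The group $SO(n)$ acts transitively on this compact manifold. For $O\in\mathcal O$ and a fixed matrix $E$, we have $V_E(O)=L\,OO^TE+(I-OO^T)E$. Applying $D\Pi$ gives the vector field

$$\dot O=\tfrac L2\,O(O^TE-E^TO)+(I-OO^T)E\tag{14}$$

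on $\mathcal O$. This is the gradient of $\operatorname{tr}(E^TO)$ for the metric that gives weight $1/L$ to the component in the range of $O$.

Take $E$ diagonal with entries $d_1>\dots>d_k>0$, and put $d_j=0$ for $j>k$. The critical points are the diagonal matrices with entries $\epsilon_i=\pm1$. The Hessian there is diagonal in the plane rotations $\Omega_{ji}$, for $i\le k$ and $i<j\le n$, with coefficients $-(\epsilon_id_i+\epsilon_jd_j)\ne0$. At a local maximum all signs are positive, except that $\epsilon_k$ is free if $n=k$. Thus $\mathcal O$ contains exactly one local maximum. Its basin has full invariant measure, since the other stable manifolds have lower dimension.

Rotating $E$ by an element of $SO(n)$ rotates the basin. By Fubini's theorem, we can choose the rotation so that $\Pi(W)$ lies in the basin for $\nu$-almost every $W$. Call the maximum $P$. By Lusin's theorem, choose a compact set $\mathcal C$ with $\nu(\mathcal C)>1-\varepsilon/2$, such that $f$ is continuous on $\mathcal C$ and $\Pi(\mathcal C)$ lies in the basin.

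By Theorems 3.1(b) and 4.1, some curriculum $\Psi$ has $\Psi(P)=P$ and $D\Psi(P)=\lambda I$ with $0<\lambda<1$. These eigenvalues have no resonances. Poincaré's linearisation theorem [24] therefore gives an open neighbourhood $\mathcal U$ of $P$, with $\Psi(\mathcal U)\subset\mathcal U$, and an injective analytic map $\psi:\mathcal U\to\mathbb R^N$ such that

$$\psi(P)=0,\qquad D\psi(P)=I,\qquad\psi\circ\Psi=\lambda\psi .$$

After some time $T$, the flow (14) takes $\Pi(\mathcal C)$ into $\mathcal U$. Let $\phi_t$ be the flow of $V_E$. The map $\Pi\circ\phi_{T/j}$ is a consistent one-step integration scheme for (14). So $(\Pi\circ\phi_{T/j})^j\circ\Pi$ takes $\mathcal C$ into $\mathcal U$ for large $j$.

By (13) and Section E.1, each factor is a locally uniform limit of positive multiples of curricula. By (12), such multiples are closed under composition. Hence $c\,\Phi_1(\mathcal C)\subset\mathcal U$ for some curriculum $\Phi_1$ and some $c>0$. Rescaling $P$, $\mathcal U$, $\Psi$ and $\psi$ by (12), we may assume that $c=1$.

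Put $g=\psi\circ\Phi_1$, which is continuous and injective on $\mathcal C$. In volume coordinates at $P$, with $\eta=\lambda^j$,

$$x(\Psi^j\Phi_1(W))=\eta\,g(W)+O(\eta^2)\qquad\text{uniformly on }\mathcal C.\tag{15}$$

### E.3 Sorting the priors into clusters

Cover $g(\mathcal C)$ by a cubical grid whose hyperplanes carry no mass under the image of $\nu$. Take the grid so fine that $f\circ g^{-1}$ varies by less than $\varepsilon/4$ in each cube. Remove thin open slabs around the hyperplanes. This leaves non-empty compact sets $\mathcal C_1,\dots,\mathcal C_m\subset\mathcal C$, of total mass greater than $1-\varepsilon$, whose images lie in distinct shrunken cubes.

We apply two polynomial shears. The first, $G_1$, adds $p_1(x_1)$ to $x_2$. By the Weierstrass theorem, we can choose $p_1$ to approximate widely spaced constants on the $x_1$-intervals of the cubes, with error below half the gap between cubes. The sets $G_1g(\mathcal C_i)$ then have disjoint projections onto the coordinates $(x_2,\dots,x_N)$.

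Given $\ell>0$, the second shear, $G_2$, adds $p_2(x_2,\dots,x_N)$ to $x_1$. We choose $p_2$ within distance $1$ of $i\ell$ on the $i$-th projection. Then $G_2G_1g(\mathcal C_i)$ lies within distance $b$ of $i\ell e_1$, where $b$ does not depend on $\ell$.

Each shear is the time-one flow of a divergence-free polynomial field $S=\sum_sS_s$, with $S_s\in\mathcal S_s$. By Proposition B.1, choose $X_s\in\mathfrak g$ with $X_s=S_s+O(|x|^{s+1})$. The field $X^\eta=\sum_s\eta^{1-s}X_s\in\mathfrak g$ satisfies

$$\eta^{-1}X^\eta(\eta x)=S(x)+O(\eta)$$

on bounded sets. Its flow therefore reproduces the shear at scale $\eta$, with error $o(\eta)$.

Combine this with (15). For each $\ell$ and all sufficiently small $\eta=\lambda^j$, we can move every $\mathcal C_i$ simultaneously to within distance $2b\eta$ of $i\ell\eta\,e_1$.

### E.4 Separating and delivering the clusters

Let $\Lambda=\operatorname{diag}(1,-1,0,\dots,0)$. Choose $X\in\mathfrak g$ with $X=\Lambda x+O(|x|^2)$, and constants $c,r_0>0$ such that

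$$|X(x)-\Lambda x|\le c|x|^2,\qquad\|DX(x)\|_{\rm op}\le1+c|x|\qquad\text{for }|x|\le r_0 .$$

Fix $\delta>0$ with $4m\delta\le r_0$ and $48cm^2\delta\le1$. For $\ell\ge2b$, take $\eta<\delta/\ell$ as in Section E.3, and follow $X$ for time $t=\log(\delta/(\ell\eta))$.

All clusters start in the ball $|x|\le2m\ell\eta$. As long as a trajectory from this ball satisfies $|x(u)|\le4m\ell\eta e^u$, we have $\int c|x|\,du\le4cm\delta\le1/12$. Grönwall's inequality then gives $|x(u)|\le e^{u+1/12}|x(0)|$, so the bound persists up to time $t$. The same estimate shows that the flow is $2e^t$-Lipschitz on the ball.

Let $y_i$ be the image of $i\ell\eta\,e_1$. The $i$-th cluster ends within distance $4b\delta/\ell$ of $y_i$. By variation of constants,

$$|y_i-i\delta e_1|\le\int_0^te^{t-u}c\,(4m\ell\eta e^u)^2\,du\le16cm^2\delta^2\le\delta/3 .$$

Thus the $y_i$ lie in disjoint closed balls that do not depend on $\ell$. Let $\ell\to\infty$ along a subsequence on which each $y_i$ converges. The clusters then shrink to distinct points $y_1^*,\dots,y_m^*$.

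Choose distinct $T_i\in\mathcal M_0$, each within $\varepsilon/4$ of a value of $f$ on $\mathcal C_i$. By Theorem 3.1, one curriculum takes every $y_i^*$ to $T_i$. Take $\ell$ large along the subsequence, and replace the three flows used above by sufficiently close curricula. By continuity, the complete curriculum $\Phi$ takes each $\mathcal C_i$ to within $\varepsilon/2$ of $T_i$. Hence $\|\Phi-f\|\le\varepsilon$ on $\bigcup_i\mathcal C_i$, a set of mass greater than $1-\varepsilon$. □
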